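\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cafe}{\texttt{CAFe}}

\title{Aggregate Feedback beyond the Dissimilarity Threshold\\ Costs the Square of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed Aggregate Feedback (\cafe{}) replaces the control variates of error feedback with one predictor, which all clients subtract before they apply a common compressor.
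Its guarantee is dimension-free, but requires $\omega B^2<1$, where $\omega$ is the compression parameter and $B^2$ is the gradient dissimilarity.
We determine how many rounds it costs to remove this condition by choosing better predictors.
Whenever $\omega B^2>1$, every such method needs $\tilde\Omega(d\min\{N,d\})$ rounds, with $N\ge\ln^2d$ clients in dimension $d$, to reduce the gradient norm by one percent.
The hard objective is $\frac12\|x-x^\star\|^2$, and all clients use one fixed deterministic compressor.
The server may be randomized, and may run the compressor polynomially many times at no cost.
A method with random predictors matches this dependence on $d$ and $N$ up to logarithms, for all compressors and all smooth non-convex objectives with bounded dissimilarity.
With many clients, the optimal number of rounds for constant accuracy therefore jumps from $O(1)$ to $\tilde\Theta(d^2)$ at $\omega B^2=1$.
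\end{abstract}

\noindent\textbf{Index Terms:} Distributed Learning, Federated Learning, Compression, Error Feedback, Lower Bounds.

\section{Introduction}

Consider a server and $N$ clients that seek a stationary point of
\begin{equation}
f(x)=\frac1N\sum_{n=1}^N f_n(x),\qquad x\in\R^d,
\end{equation}
where only client $n$ can evaluate the gradient of $f_n$.
To save bandwidth, every upload passes through a compressor with relative squared error at most $\omega<1$.
If the compressor is biased, the errors of different clients need not average out.
Error feedback solves this problem by storing a vector for each client~\cite{EF21}, which is not possible when clients keep no state.

Ortega, Huang, Li and Jafarkhani~\cite{cafe} proposed \cafe{} for this setting.
The server broadcasts a predictor along with the model, and each client compresses the difference between its update and that predictor.
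\cafe{} predicts with the previous aggregate.
It converges at a dimension-free rate if $\omega B^2<1$, where $B^2$ bounds the ratio between the mean squared client gradient and the squared global gradient.
This condition is severe: for $\omega=0.99$, it allows the client gradients to deviate from their mean by only about $10\%$.
It is also the condition needed with no predictor at all.

However, the server is free to broadcast any vector as the predictor.
Since all clients run the same compressor, it could study that compressor and then steer the clients toward inputs on which the bias is harmless.
We ask how far the results of~\cite{cafe} can be extended in this way, with the clients left as they are.

Our main result is that, as soon as $\omega B^2>1$, every server needs $\tilde\Omega(d\min\{N,d\})$ rounds in the worst case (Theorem~\ref{thm:lower}).
For comparison, clients that upload one exact coordinate per round deliver the whole gradient in $d$ rounds.
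We also give a server that attains the bound up to logarithms (Theorem~\ref{thm:upper}).
Thus the condition $\omega B^2<1$ can be removed, at a price that grows linearly with the number of clients until it reaches $d^2$.

\section{Related Work}

The closest work is~\cite{cafe} and its extension~\cite{cafes}.
The latter weakens the condition on $B$ when the server has representative data, which we do not assume.
Compression around a shift is studied in~\cite{shifted}.
In~\cite{beznosikov}, the authors show that compressed gradient descent can diverge with Top-1, and~\cite{tight} gives cycles for that method and for classic error feedback.
These examples concern specific algorithms.
For zero-respecting algorithms and a worst-case compressor,~\cite{huang,he} show that reaching gradient norm $\varepsilon$ takes $\Omega(1/((1-\omega)\varepsilon^2))$ rounds.
That bound does not grow with $d$ or $N$, and methods with client state nearly attain it.
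Dimension-dependent lower bounds for random sparsification appear in~\cite{tyurin}; there $1-\omega$ itself shrinks with $d$, whereas our $\omega$ is a constant.
Bias can also be removed by changing the client's encoder~\cite{induced,eden,mlmc}, which takes the method outside the framework considered here.

We use several known ideas.
The lower bound hides random orthogonal directions, as in~\cite{woodworth}, and telescopes across scales, as in multilevel Monte Carlo~\cite{giles}.
Its cancellation step resembles protocols in which each party sees all inputs but its own~\cite{hastad}.
In the upper bound, Gaussian linearization goes back to~\cite{bussgang}.
Noise was used to debias the sign compressor in~\cite{chen,zsign}, and extrapolation over learning rates was used to debias federated averaging in~\cite{mangold}.
We also use online gradient descent~\cite{zinkevich} and the median trick~\cite{ny}.

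\section{Shared-predictor overview}\label{sec:overview}

We first fix the compression model, which is that of~\cite{cafe}.

\begin{definition}\label{def:comp}
A compressor with parameter $\omega\in(0,1)$ is a possibly random map $\C:\R^d\to\R^d$ such that $\E\|\C(v)-v\|^2\le\omega\|v\|^2$ for all $v$. We write $\alpha=1-\omega$.
\end{definition}

All clients use the same $\C$ in all rounds.
If it is random, its coins are fresh in each round and may be correlated across clients.
Algorithm~\ref{alg:class} describes the methods that we study.
The server sees the average of the messages, as under secure aggregation.
It knows $d$, $N$, $\omega$ and the constants $L,F_0,B$ of Section~\ref{sec:analysis}.
It can also make \emph{local calls}, in which it evaluates $\C$ on a vector of its choice without using a round.
Its decisions are arbitrary measurable functions of its coins and of everything it has seen.

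\begin{algorithm}[ht]
\caption{Shared-predictor method}\label{alg:class}
\begin{algorithmic}[1]
\For{round $k=0,\dots,K-1$}
\State Server makes local calls, then broadcasts a model $x^k$, a rate $\gamma^k\in\R$ and a predictor $h^k\in\R^d$
\State Each client $n$ computes $\Delta_n^k=-\gamma^k\nabla f_n(x^k)$ and uploads $\C(\Delta_n^k-h^k)$
\State Server receives $Y^k=\frac1N\sum_n\C(\Delta_n^k-h^k)$
\EndFor
\State Server makes local calls, then outputs a model
\end{algorithmic}
\end{algorithm}

\begin{example}
Distributed Compressed Gradient Descent (DCGD) takes $h^k=0$ and $x^{k+1}=x^k+Y^k$.
\cafe{} takes $h^{k+1}=h^k+Y^k$ and $x^{k+1}=x^k+h^{k+1}$.
Server momentum, adaptive rates and predictors built from the entire history are also included.
\end{example}

We now outline the hard instance, ignoring logarithms.
Each client gradient carries a \emph{tag}, which is a hidden direction that the compressor recognizes.
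The tags average to zero, so the server never sees them.
From the length of the tag in its input, the compressor estimates $\gamma$, and it subtracts the useful part of the update.
The server can interfere by using a predictor of large norm $\sigma$.
A tag of amplitude $A$ then reveals $\gamma$ only up to an error $\sigma/(A\sqrt d)$.

But a large predictor also enlarges the error that Definition~\ref{def:comp} permits.
A fraction $\pi$ of the clients can now move the average by $\pi\sigma$.
Hence a fraction $2^{-j}/\sqrt d$ of the clients, with tags of amplitude $2^j$, can cancel the error left by the clients with amplitude $2^{j-1}$.
These clients add about $2^j/\sqrt d+4^j/N$ to the dissimilarity, so the cascade can continue until $4^j\approx\min\{N,d\}$.
What remains is a signal of size $\sigma/\sqrt{d\min\{N,d\}}$, which the compressor covers with noise of size $\sigma$.
The proof must also ensure that the remaining signal does not reveal the tags, and that a deterministic compressor can produce noise that does not average out across clients.

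The matching method is Algorithm~\ref{alg:dither}.
It broadcasts Gaussian predictors about $\sqrt{d\min\{N,d\}}$ times longer than the updates, which makes the mean response almost linear in the gradient.
This linear map may be singular, so the server first finds a mixture of Gaussians for which it is invertible.

\begin{algorithm}[ht]
\caption{Descent with dithered predictors}\label{alg:dither}
\begin{algorithmic}[1]
\State Calibrate the law of the predictor with local calls \Comment{Lemma~\ref{lem:calibrate}}
\State $x\gets0$, \ $G\gets\sqrt{2LF_0}$
\While{$G>\varepsilon$}
\State Compute $\hat g$ with $\|\hat g-\nabla f(x)\|\le G/8$ \Comment{Lemma~\ref{lem:estimate}}
\State \textbf{if} $\|\hat g\|\le3G/8$ \textbf{then} $G\gets G/2$ \textbf{else} $x\gets x-\hat g/L$ and $G\gets4G$
\EndWhile
\State Output $x$
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We keep the two assumptions of~\cite{cafe}.

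\begin{assumption}\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le F_0$.
\end{assumption}

\begin{assumption}\label{as:diss}
For all $x$, we have $\frac1N\sum_n\|\nabla f_n(x)\|^2\le B^2\|\nabla f(x)\|^2$.
\end{assumption}

If $\omega B^2<1$, then by~\cite[Corollary 1]{cafe}, DCGD with $x^0=0$ and $\gamma=1/L$ satisfies
\begin{equation}\label{eq:dcgd}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x^k)\|^2\le\frac{2LF_0}{K(1-\omega B^2)}.
\end{equation}
\cafe{} satisfies the same bound multiplied by $1+\omega$, with a smaller rate $\gamma$.
Our results concern the other side of this threshold.
The proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:lower}
Fix $\omega\in(0,1)$ and $B$ with $\omega B^2>1$, and fix $q\ge2$.
There is a $d_0$ such that the following holds for all $d\ge d_0$ and $N\ge\ln^2d$.
Consider any shared-predictor method with at most $d^q$ local calls and
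\begin{equation}\label{eq:K}
K\le\frac{d\min\{N,d\}}{\ln^9d}
\end{equation}
rounds.
There are a deterministic compressor with parameter $\omega$, and smooth losses that satisfy Assumption~\ref{as:diss} with $f(x)=\frac12\|x-x^\star\|^2$ and $\|x^\star\|=1$, such that, with probability at least $0.99$, every model $x$ that the method broadcasts or outputs has
\[
\|\nabla f(x)\|\ge0.99\,\|\nabla f(0)\|.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth} and~\ref{as:diss} hold, with any $B\ge1$, and let $\C$ be any compressor with parameter $\omega$.
Put $H=2+LF_0/\varepsilon^2$ and
\[
R=\min\left\{\frac{d^2B^4}{\alpha^6},\ \frac{dNB^2}{\alpha^3}\ln^5\frac{2dNB}{\alpha}\right\}.
\]
With $O(d^2/\alpha^3)$ local calls and $O(RH\ln H)$ rounds, Algorithm~\ref{alg:dither} outputs a point with $\|\nabla f(x)\|\le\varepsilon$ with probability at least $0.9$.
\end{theorem}

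A local call can be replaced by a round with $\gamma=0$, so Algorithm~\ref{alg:dither} can also be run by a server that has no access to $\C$.

To compare the bounds, normalize $L=1$ and $F_0=1/2$, so that $\|\nabla f(0)\|\le1$.
Let $K^\star$ be the least number of rounds in which a shared-predictor method with $d^3$ local calls outputs a point with $\|\nabla f(x)\|\le1/2$ with probability $0.9$, for all admissible compressors and losses.

\begin{corollary}\label{cor:phase}
Fix $\omega$ and $B$, let $d$ be large, and let $N\ge\ln^2d$.
If $\omega B^2<1$, then $K^\star\le\lceil40/(1-\omega B^2)\rceil$.
If $\omega B^2>1$, then
\[
\frac{d\min\{N,d\}}{\ln^9d}<K^\star=O\big(d\min\{N,d\}\ln^5d\big).
\]
\end{corollary}

The first claim follows from~\eqref{eq:dcgd} and Markov's inequality, applied to a uniformly chosen iterate.
The second combines the two theorems.

The cost in Corollary~\ref{cor:phase} disappears if control variates are allowed.
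In our instance, the smoothness constants of the $f_n$ have a root mean square bounded in terms of $\omega$ and $B$ (Lemma~\ref{lem:valid}).
By~\cite[Theorem 1]{EF21}, EF21 therefore solves it in a number of rounds independent of $d$ and $N$, using the same compressor and only the averages of the messages.

As in~\cite{huang}, the lower bound takes the worst pair of compressor and losses.
It limits what can be guaranteed from Definition~\ref{def:comp} and black-box access.
Our compressor is built for the instance and is not meant to save bits.
The theorem makes no claim about a specific operator such as Top-k, or about a server that is given a full description of $\C$.

\section{Conclusion}

We showed that no choice of shared predictor extends the dimension-free guarantee of \cafe{} past $\omega B^2=1$.
Beyond that point convergence remains possible, and constant accuracy takes $\tilde\Theta(d\min\{N,d\})$ rounds.
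We leave open the boundary case $\omega B^2=1$, and the optimal dependence on $\varepsilon$, $B$ and $\omega$ above the threshold.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{The lower bound}

In this subsection $d$ is large, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $o(\cdot)$ depend only on $\omega$, $B$ and $q$.
We use the standard bound $\Pr(|\ip zv|>t\|v\|)\le2e^{-mt^2/2}$ for a uniform unit vector $z\in\R^m$ and a fixed $v$.

\paragraph{Parameters.}
The condition $\omega B^2>1$ is equivalent to $\alpha/\omega<B^2-1$.
We can therefore fix constants $A_0,\eta>0$ and $\delta\in(0,0.01]$ such that, with $b=(1-2\delta)A_0$,
\begin{equation}\label{eq:constants}
\frac{(1+\delta)A_0}{1-2\delta}<\sqrt{B^2-1},\qquad \alpha\Big(\frac1b+4\eta\Big)^2\le\omega.
\end{equation}
Set
\[
m=\lfloor(d-1)/2\rfloor,\quad r=\lceil(2q+2)\ln d\rceil,\quad \Lambda=16r^{3/2},\quad \mu=2r^3/m,\quad A_j=2^jA_0.
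\]
Let $J$ be the largest integer such that
\begin{equation}\label{eq:J}
\frac{8r\Lambda\,2^J}{\sqrt m}+\frac{4r\,4^J}{N}\le\delta.
\end{equation}
Since $N\ge\ln^2d$, we have $J\ge1$.
Also $2^J\le\sqrt m$, so $J+1\le r$.
By maximality,
\begin{equation}\label{eq:AJ}
A_J^2=\Omega\big(\min\{N,d\}/r^5\big).
\end{equation}

\paragraph{Tags.}
For each \emph{level} $j=0,\dots,J$ there are $r$ \emph{groups} $(j,1),\dots,(j,r)$.
Give the groups mutually orthogonal planes in $\R^m$.
In each plane choose three unit vectors that sum to zero, and call them tags.
Then rotate the whole configuration uniformly at random.

For $j\ge1$, let $\pi_j$ be $4\Lambda2^{-j}/\sqrt m$ rounded up to a multiple of $3/N$.
Let $\pi_0$ be $(1-\delta)/r$ rounded down to a multiple of $3/N$.
By~\eqref{eq:J}, we have $\sum_{j\ge1}r\pi_j4^j\le\delta$ and $1-2\delta\le r\pi_0\le1-\delta$.
So we can give each tag of level $j$ to $N\pi_j/3$ clients, with no client holding two tags.
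Put $a_n=A_jz$ if client $n$ holds a tag $z$ of level $j$, and $a_n=0$ if it holds none.
Then $\sum_{j\ge0}r\pi_jA_j^2\le A_0^2$, and since the planes are orthogonal,
\begin{equation}\label{eq:moments}
\sum_na_n=0,\qquad\frac1N\sum_n\|a_n\|^2\le A_0^2,\qquad\frac1N\sum_na_na_n^\top\preceq\frac{A_0^2}{r}I.
\end{equation}

\paragraph{Losses.}
Write $v\in\R^d$ as $(y,w,v_0)\in\R^{d-1-m}\times\R^m\times\R$.
If the first block has $m+1$ coordinates, we embed $\R^m$ in it by appending a zero.
Independently of each other and of the tags, draw a uniform unit vector $g\in\R^m$ and a uniform vector $(e_y,e_w)\in\R^{d-1}$ of norm $\delta$.
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that is $0$ on $[0,1-2\delta]$, is $1$ on $[1-\delta,\infty)$, and has $|\chi'|\le2/\delta$.
Put $x^\star=(g,0,0)$, $o_n=(0,a_n,-\ip{e_w}{a_n})$, and
\begin{equation}
f_n(x)=\tfrac12\|x-x^\star\|^2-\chi(\|x-x^\star\|)\,\ip{o_n}{x-x^\star}.
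\end{equation}

\paragraph{Compressor.}
Let $\clip_\tau$ be the projection onto $[-\tau,\tau]$.
Let $U$ be a sum of $r$ independent uniform variables on $[-\frac1{2r},\frac1{2r}]$, and put $\kappa_\tau(t)=\E\clip_\tau(t+\tau U)$.
This function is odd, nondecreasing and $1$-Lipschitz, and since $|U|\le1/2$,
\begin{equation}\label{eq:kappa}
|\kappa_\tau|\le\tau,\qquad \kappa_\tau(t)=t\ \text{ for }|t|\le\tau/2,\qquad |t-\kappa_\tau(t)|\le|t|,\qquad|\kappa_\tau-\kappa_{\tau'}|\le2|\tau-\tau'|.
\end{equation}
Given $w\in\R^m$, let $w^\perp$ be its component orthogonal to all tags.
For each level $j$ and each tag $z$ of that level, define the threshold and the \emph{reading}
\[
\tau_j=\frac{\Lambda\|w^\perp\|}{A_j\sqrt m},\qquad t_z=\frac{\ip zw}{A_j}.
\]
Define commuting operators on functions $\Phi:\R\to\R$ by
\[
(S_{j,i}\Phi)(t)=\frac13\sum_{z\text{ in group }(j,i)}\Phi(t+t_z),\qquad\bar S=\frac1r\sum_{i=1}^rS_{0,i},
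\]
and define
\[
\Phi_0(t)=t-\kappa_{\tau_0}(t),\qquad\Phi_1=\bar S\kappa_{\tau_0}-\kappa_{\tau_1},\qquad\Phi_j=\kappa_{\tau_{j-1}}-\kappa_{\tau_j}\quad(2\le j\le J).
\]
All these objects depend on $w$.
For a tag $z$ in group $(j,i)$, put
\begin{equation}\label{eq:cz}
c_z(w)=\begin{cases}
\dfrac1{r\pi_0}\,\Phi_0(t_z),&j=0,\\[2ex]
\dfrac1{\pi_j}\clip_{2\tau_{j-1}}\Big(\Big[\prod_{l<i}(1-S_{j,l})\,\Phi_j\Big](t_z)\Big),&j\ge1.
\end{cases}
\end{equation}
Let $c(w)=c_z(w)$ for the tag $z$ that maximizes $|\ip zw|$, with ties broken in a fixed order.
Define the noise level and the \emph{seed} by
\[
\nu(w)=\min\{\|w\|,(1+\mu)\|w^\perp\|\},\qquad s(v)=v_0+\ip{e_y}y+\ip{e_w}w.
\]
Let $\xi=\exp(\zeta)Z/\sqrt m$, with independent $\zeta\sim\mathcal N(0,1/r^2)$ and $Z\sim\mathcal N(0,I_m)$.
Draw a table $(\xi_i)_{i\in\mathbb Z}$ of independent copies of $\xi\,\mathbf 1\{\|\xi\|\le4\}$.
For a number $\Gamma>0$ to be chosen later, the compressor is
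\begin{equation}\label{eq:C}
\C(v)=\Big(\alpha\big[y-c(w)\,g+\eta\,\nu(w)\,\xi_{\lfloor\Gamma s(v)\rfloor}\big],\ w,\ v_0\Big).
\end{equation}
All random choices are made once, before the method starts, so $\C$ is a deterministic map.

\begin{lemma}\label{lem:valid}
For every outcome of these choices, $\C$ has parameter $\omega$, the global loss is $\frac12\|x-x^\star\|^2$, and Assumption~\ref{as:diss} holds.
Moreover, $\nabla f_n$ is $L_n$-Lipschitz with $\frac1N\sum_nL_n^2=O(1)$.
\end{lemma}

\begin{proof}
At level $0$, \eqref{eq:kappa} gives $|c_z(w)|\le\|w\|/(A_0r\pi_0)\le\|w\|/b$.
At level $j\ge1$, we have $|c_z(w)|\le4\tau_j/\pi_j\le\|w\|/A_0\le\|w\|/b$.
Since $\omega+\alpha=1$, convexity and~\eqref{eq:constants} give
\[
\|v-\C(v)\|^2=\big\|\omega y+\alpha\big(c(w)g-\eta\nu(w)\xi_{\lfloor\Gamma s(v)\rfloor}\big)\big\|^2\le\omega\|y\|^2+\alpha\Big(\frac1b+4\eta\Big)^2\|w\|^2\le\omega\|v\|^2.
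\]
The vector $o_n$ is the image of $a_n$ under a linear map of norm at most $1+\delta$.
Hence $\sum_no_n=0$, which gives the formula for $f$.
Put $D=\|x-x^\star\|=\|\nabla f(x)\|$.
From~\eqref{eq:moments} and $\chi(D)\le D/(1-2\delta)$,
\[
\Big(\frac1N\sum_n\|\nabla f_n(x)-\nabla f(x)\|^2\Big)^{1/2}\le(1+\delta)A_0\Big(\frac1{1-2\delta}+\frac2{\delta\sqrt r}\Big)D.
\]
For large $d$ this is at most $\sqrt{B^2-1}\,D$, which is equivalent to Assumption~\ref{as:diss}.
Finally, $\chi$ varies only on $[1-2\delta,1-\delta]$, so $\|\nabla^2f_n\|\le1+O(\|a_n\|)$.
\end{proof}

The next lemma shows that $r$ groups can jointly evaluate a function almost exactly, although each of them reads its argument with an error.

\begin{lemma}\label{lem:diff}
Let $0\le i\le r$, and let each of $S_1,\dots,S_i$ be an average of translations by at most $\tau/(8r)$.
Then $\|\prod_{l\le i}(1-S_l)\kappa_\tau\|_\infty\le4^{-i}\tau$.
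\end{lemma}

\begin{proof}
We may assume $\tau>0$.
The function $\kappa_\tau$ is the convolution of $\clip_\tau$ with $r$ copies of the uniform density $\varphi$ on an interval of length $\tau/r$.
A translation by at most $\tau/(8r)$ changes $\varphi$ by at most $1/4$ in $L^1$, so $\|(1-S_l)\varphi\|_1\le1/4$.
Apply each factor $1-S_l$ to a different copy of $\varphi$, and use $\|\clip_\tau\|_\infty=\tau$.
\end{proof}

Call $w$ \emph{typical} if $|\ip zw|\le\sqrt{r/m}\,\|w\|$ for every tag $z$.
There are at most $3r^2$ tags, and $\|w-w^\perp\|^2=\frac23\sum_z\ip zw^2$.
So a typical $w$ has $\|w-w^\perp\|^2\le\mu\|w\|^2$, and
\begin{equation}\label{eq:perp}
\|w^\perp\|\le\|w\|\le(1+\mu)\|w^\perp\|.
\end{equation}

\begin{lemma}\label{lem:cancel}
Let $w$ be typical, and put $\tau^*=\Lambda\|w\|/(A_J\sqrt m)$.
Then $c(w)=0$, and for every $\gamma\in\R$,
\[
\Big|\gamma-\frac1N\sum_nc(w+\gamma a_n)-\kappa_{\tau^*}(\gamma)\Big|\le3\mu\tau^*.
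\]
\end{lemma}

\begin{proof}
Write $w_n=w+\gamma a_n$.
Since $w_n^\perp=w^\perp$, all clients have the same thresholds $\tau_j$.
Put $\beta=2\sqrt{r/m}\,\|w^\perp\|$.
Then $|\ip zw|\le\beta$ for all tags, and $\beta/A_j=\tau_j/(8r)$.

We first show that $c(w_n)=c_z(w_n)$ if client $n$ holds the tag $z$, say of level $j$.
Suppose $A_j|\gamma|>4\beta$.
Then $|\ip z{w_n}|\ge A_j|\gamma|-\beta$, while every other tag gives at most $A_j|\gamma|/2+\beta$.
So $z$ is selected.

Suppose instead that $A_j|\gamma|\le4\beta$.
We claim that $c_{z'}(w_n)=0$ for every tag $z'$, so the selection does not matter.
The inner products of $w_n$ with the tags are at most $5\beta$ in absolute value in one group, and at most $\beta$ in the others.
If $z'$ has level $j'$, then~\eqref{eq:cz} evaluates $\Phi_{j'}$ only at sums of at most $r$ readings from distinct groups of level $j'$.
These points have absolute value at most $(r+4)\tau_{j'}/(8r)\le\tau_{j'}/4$.
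When $j'=1$, the operator $\bar S$ adds shifts of size at most $5\tau_0/(8r)\le\tau_0/4$, and these shifts sum to zero.
Thus every function $\kappa$ involved is evaluated where it is the identity, and $\Phi_{j'}$ vanishes at all the points.
This proves the claim.
The same argument gives $c(w)=0$, which also covers the clients without a tag.

We now add the contributions to $\frac1N\sum_nc(w_n)$.
From here on, $t_z$, $S_{j,i}$ and $\Phi_j$ are computed from $w$.
A client that holds $z$ reads $\gamma+t_z$ on its own tag.
By orthogonality, its readings in all other groups are those of $w$, and~\eqref{eq:cz} uses no other reading from its own group.
Hence level $0$ contributes
\[
(\bar S\Phi_0)(\gamma)=\gamma-(\bar S\kappa_{\tau_0})(\gamma).
\]
For $j\ge1$, the operators $S_{j,l}$ translate by at most $\tau_j/(8r)$.
Apply Lemma~\ref{lem:diff} to both terms of $\Phi_j$, noting that $\bar S$ does not increase the supremum norm.
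For $0\le i\le r$, this gives
\begin{equation}\label{eq:decay}
\Big\|\prod_{l\le i}(1-S_{j,l})\Phi_j\Big\|_\infty\le4^{-i}(\tau_{j-1}+\tau_j).
\end{equation}
So the clipping in~\eqref{eq:cz} is inactive, and level $j$ contributes
\[
\sum_{i=1}^r\Big[S_{j,i}\prod_{l<i}(1-S_{j,l})\Phi_j\Big](\gamma)=\Phi_j(\gamma)-\Big[\prod_{l\le r}(1-S_{j,l})\Phi_j\Big](\gamma).
\]
We have $\sum_{j\ge1}\Phi_j=\bar S\kappa_{\tau_0}-\kappa_{\tau_J}$.
By~\eqref{eq:decay}, the total over all levels is therefore within $3\cdot4^{-r}\tau_0$ of $\gamma-\kappa_{\tau_J}(\gamma)$.
Finally, $3\cdot4^{-r}\tau_0\le3\cdot4^{-r}\sqrt m\,\tau^*\le\mu\tau^*$, and $|\kappa_{\tau_J}-\kappa_{\tau^*}|\le2\mu\tau^*$ by~\eqref{eq:kappa} and~\eqref{eq:perp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call a model $x$ \emph{near} if $\|x-x^\star\|<1-\delta$.
To a broadcast $(x,\gamma,h)$ we associate the \emph{query} $(\gamma,p)$, where $p=-\gamma x-h=(p_y,p_w,p_0)$.
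A local call on $p$ is the query $(0,p)$.
There are at most $2d^q$ queries.

If $x$ is not near, client $n$ compresses $p+\gamma x^\star+\gamma o_n$.
The seed is linear and $s(o_n)=0$, so all clients have the seed $s(p+\gamma x^\star)$ and use the same table entry $\xi$.
By~\eqref{eq:C}, the server receives
\begin{equation}\label{eq:answer}
\big(\alpha[p_y+\rho\,g+\eta\,\bar\nu\,\xi],\ p_w,\ p_0\big),
\end{equation}
where
\begin{equation}\label{eq:true}
\rho=\gamma-\frac1N\sum_nc(p_w+\gamma a_n),\qquad\bar\nu=\frac1N\sum_n\nu(p_w+\gamma a_n).
\end{equation}
These formulas also describe local calls.

\emph{Step 1: three experiments.}
In each experiment, a repeated query gets its earlier answer.
A new query is answered by~\eqref{eq:answer} with a fresh, untruncated copy of $\xi$.
Writing $\sigma=\|p_w\|$ and $\tau^*=\Lambda\sigma/(A_J\sqrt m)$, the coefficients are as follows.
\begin{itemize}
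\item In Experiment 0, $(\rho,\bar\nu)=(0,\sigma)$.
\item In Experiment 1, $(\rho,\bar\nu)=(\kappa_{\tau^*}(\gamma),\sigma)$.
\item In Experiment 2, they are given by~\eqref{eq:true} if $p_w$ is typical, and are as in Experiment 1 otherwise.
\end{itemize}
Let $P_0,P_1,P_2$ be the resulting joint laws of $g$, the tags, the server's coins and the transcript.
The transcript and the coins are independent of $g$ under $P_0$, and independent of the tags under $P_1$.

By Lemma~\ref{lem:cancel} and~\eqref{eq:perp}, the three rules agree when $\gamma=0$ or $\sigma=0$.
In particular, they agree on all local calls.
For the remaining queries, we use that for $\bar\nu,\bar\nu'>0$ and fixed $g$,
\begin{equation}\label{eq:KL}
\KL\big(\rho g+\eta\bar\nu\xi\ \big\|\ \rho'g+\eta\bar\nu'\xi\big)\le\frac{r^2}2\ln^2\frac{\bar\nu}{\bar\nu'}+\frac{m(\rho-\rho')^2}{\eta^2\bar\nu^2}.
\end{equation}
To see this, also reveal the log-amplitude $\ln\bar\nu+\zeta$, whose divergence is the first term.
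Given its value, the two laws are Gaussians with equal covariances.
Their divergence averages to at most the second term, because $\E\exp(-2\zeta)\le2$.

Put $I_0=\Lambda^2/(\eta A_J)^2$.
By~\eqref{eq:AJ}, $I_0=O(r^8/\min\{N,d\})$.
The chain rule, together with~\eqref{eq:K}, \eqref{eq:kappa} and~\eqref{eq:KL}, gives
\begin{equation}\label{eq:KL10}
\KL(P_1\|P_0)\le KI_0=O(d/\ln d).
\end{equation}
Between Experiments 2 and 1, the values of $\rho$ differ by at most $3\mu\tau^*$, by Lemma~\ref{lem:cancel}.
For typical $p_w$, both values of $\bar\nu$ lie between $\|p_w^\perp\|$ and $(1+\mu)\|p_w^\perp\|$.
Therefore
\begin{equation}\label{eq:KL21}
\KL(P_2\|P_1)\le K\mu^2\big(r^2/2+36I_0\big)=O(1/\ln d).
\end{equation}

\emph{Step 2: the server finds neither $x^\star$ nor a tag.}
Let $\mathcal A$ be the event that some broadcast or output model is near.
Let $\mathcal B$ be the event that some query has an atypical $p_w$.
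If $x$ is near, its first $m$ coordinates form a vector $x'$ with $|\ip g{x'}|>\sqrt\delta\,\|x'\|$.
Hence $P_0(\mathcal A)\le2(K+1)e^{-\delta m/2}$.
By data processing and~\eqref{eq:KL10},
\[
P_1(\mathcal A)\le\frac{\KL(P_1\|P_0)+\ln2}{\ln(1/P_0(\mathcal A))}=O(1/\ln d).
\]
A union bound over queries and tags gives $P_1(\mathcal B)\le2d^q\cdot3r^2\cdot2e^{-r/2}\le12r^2/d$.
Pinsker's inequality and~\eqref{eq:KL21} now give $P_2(\mathcal A\cup\mathcal B)=o(1)$.

\emph{Step 3: the table supplies fresh noise.}
Under $P_0$, distinct queries almost surely have distinct vectors $p+\gamma x^\star$.
This is clear if their rates $\gamma$ are equal.
Otherwise equality would determine $g$, which is independent of the queries and has no atoms.
The divergences above are finite, so $P_2\ll P_1\ll P_0$, and the same statement holds under $P_2$.

Experiment 2 does not use $(e_y,e_w)$.
Hence, in that experiment, distinct queries almost surely have distinct seeds $s(p+\gamma x^\star)$.
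Choose $\Gamma$ so large that, with probability at least $1-1/d$, these seeds are pairwise more than $1/\Gamma$ apart.
Distinct queries then use distinct table entries.

Now generate the table of the real run as it is used, drawing each entry when it is first read.
This couples the real run with Experiment 2.
The two runs agree unless $\mathcal A$ or $\mathcal B$ occurs, two distinct queries use the same entry, or some noise vector has norm above $4$.
For one query, the last event has probability at most
\[
\Pr(\zeta>\ln2)+\Pr(\|Z\|>2\sqrt m)\le e^{-r^2/5}+e^{-m/2}=o(d^{-q}).
\]
So the real run produces a near model with probability $o(1)$.
By averaging, we can fix $g$, the tags, $(e_y,e_w)$ and the table so that this probability, now over the server's coins only, is at most $0.01$.
Lemma~\ref{lem:valid} shows that the instance is admissible.
A model that is not near has $\|\nabla f(x)\|\ge1-\delta\ge0.99$, while $\|\nabla f(0)\|=1$.
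\end{proof}

\subsection{The upper bound}

In this subsection the constants in $O(\cdot)$ are absolute.
Write $\Er(v)=\C(v)-v$.
Let $\mathcal W$ be the set of symmetric positive semidefinite $d\times d$ matrices of trace one.
For $W\in\mathcal W$, define
\[
\Sigma_W=W+\frac\alpha{2d}I,\qquad M_W=I+\E\big[\Er(u)u^\top\big]\Sigma_W^{-1},\qquad\text{where }u\sim\mathcal N(0,\Sigma_W).
\]
By Definition~\ref{def:comp},
\begin{equation}\label{eq:Eu}
\E\|\Er(u)\|^2\le\omega\tr\Sigma_W\le1-\alpha/2.
\end{equation}

For an integer $\ell\ge1$, take the nodes $\theta_l=(1-\cos(l\pi/\ell))/2$, for $l=0,\dots,\ell$.
Let $\lambda_l$ be the weights such that $\sum_l\lambda_lP(\theta_l)=P'(0)$ for all polynomials $P$ of degree at most $\ell$.
By Lagrange's formula their signs alternate.
Taking for $P(\theta)$ the Chebyshev polynomial of degree $\ell$ evaluated at $1-2\theta$ then gives $\sum_l|\lambda_l|=2\ell^2$.

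\begin{lemma}\label{lem:linear}
Let $v\in\R^d$ and $s^2=v^\top\Sigma_W^{-1}v$, so that $s^2\le2d\|v\|^2/\alpha$.
Put
\[
\operatorname{err}(v)=\Big\|\sum_l\lambda_l\,\E\,\C(u+\theta_lv)-M_Wv\Big\|.
\]
If $s\le1$, then $\operatorname{err}(v)\le2\ell^2s^{\ell+1}$.
If $\ell=1$, then $\operatorname{err}(v)\le5s^2$ for all $s$.
\end{lemma}

\begin{proof}
Assume $v\ne0$, and let $Z=u^\top\Sigma_W^{-1}v/s$, a standard normal variable.
A change of measure and the Hermite expansion give
\[
\E\,\Er(u+\theta v)=\E\big[\Er(u)e^{\theta sZ-\theta^2s^2/2}\big]=\sum_{k\ge0}\frac{(\theta s)^k}{k!}\,\E\big[\Er(u)\mathrm{He}_k(Z)\big].
\]
The coefficient of $\theta$ is $(M_W-I)v$, and it has norm at most $s$ by~\eqref{eq:Eu}.
For $s\le1$ and $\theta\in[0,1]$, Cauchy--Schwarz and orthogonality bound the sum of the terms with $k>\ell$ by $(\sum_{k>\ell}s^{2k}/k!)^{1/2}\le s^{\ell+1}$.
The weights differentiate the remaining polynomial exactly, which proves the first claim.
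For $\ell=1$ the weights are $-1$ and $1$.
If $s>1$, the triangle inequality gives $\operatorname{err}(v)\le(1+\|v\|)+1+s$.
This is at most $5s^2$, since $\|v\|^2\le\frac32s^2$.
\end{proof}

\begin{lemma}\label{lem:calibrate}
With $T=O(d^2/\alpha^3)$ local calls, the server can compute $W_1,\dots,W_T\in\mathcal W$ and a matrix $\hat M$ such that, with probability at least $0.95$,
\[
\|\hat M^{-1}\|\le8/\alpha,\qquad\|\hat M^{-1}\bar M-I\|\le1/32,\qquad\text{where }\bar M=\frac1T\sum_iM_{W_i}.
\]
\end{lemma}

\begin{proof}
We use the Frobenius inner product.
For every $W\in\mathcal W$ we have $\E\|W\Sigma_W^{-1}u\|^2=\tr(W\Sigma_W^{-1}W)\le1$.
So~\eqref{eq:Eu} and Cauchy--Schwarz give
\begin{equation}\label{eq:gain}
\ip{M_W}W=1+\E\ip{\Er(u)}{W\Sigma_W^{-1}u}\ge1-\sqrt{1-\alpha/2}\ge\alpha/4.
\end{equation}
Put $V=2d/\sqrt\alpha$ and $W_1=I/d$.
At step $i$, draw $u_i\sim\mathcal N(0,\Sigma_{W_i})$ and use one call to form $D_i=\Er(u_i)u_i^\top\Sigma_{W_i}^{-1}$.
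Let $W_{i+1}$ be the projection of $W_i-D_i/(V\sqrt T)$ onto $\mathcal W$.
At the end, put $\hat M=I+\frac1T\sum_iD_i$.

Given the past, $D_i$ has mean $M_{W_i}-I$, and
\[
\E\|D_i\|_F^2\le\omega\big(\tr\Sigma_{W_i}\tr\Sigma_{W_i}^{-1}+2d\big)\le V^2.
\]
Expand $\|W_{i+1}-W\|_F^2$, sum over $i$, and use $\|W_1-W\|_F\le1$.
This gives the usual regret bound: for all $W\in\mathcal W$,
\[
\frac1T\sum_i\ip{D_i}{W_i-W}\le Q_1:=\frac V{2\sqrt T}+\frac1{2VT^{3/2}}\sum_i\|D_i\|_F^2.
\]
Define also the norms of two martingale averages,
\[
Q_2=\Big|\frac1T\sum_i\ip{I+D_i-M_{W_i}}{W_i}\Big|,\qquad Q_3=\|\hat M-\bar M\|_F.
\]
Each of $Q_1,Q_2,Q_3$ has expectation at most $V/\sqrt T$.
For a suitable $T=O(V^2/\alpha^2)$, Markov's inequality gives $Q_1+Q_2+Q_3\le\alpha/256$ with probability at least $0.95$.
On this event, take $W=vv^\top$ for any unit vector $v$.
By~\eqref{eq:gain}, we get $v^\top\hat Mv\ge\alpha/4-Q_1-Q_2\ge\alpha/8$.
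Thus $\|\hat M^{-1}\|\le8/\alpha$, and $\|\hat M^{-1}\bar M-I\|\le8Q_3/\alpha\le1/32$.
\end{proof}

\begin{lemma}\label{lem:estimate}
Suppose the conclusion of Lemma~\ref{lem:calibrate} holds.
Given $x$, a bound $G\ge\|\nabla f(x)\|$ and $p\in(0,1/2)$, the server can compute in $O(R\ln(1/p))$ rounds a vector $\hat g$ with $\|\hat g-\nabla f(x)\|\le G/8$, with probability at least $1-p$.
\end{lemma}

\begin{proof}
A \emph{probe} draws $i$ uniformly from $\{1,\dots,T\}$ and then $u\sim\mathcal N(0,\Sigma_{W_i})$.
It runs $\ell+1$ rounds with model $x$, predictor $-u$ and rates $\theta_0\gamma,\dots,\theta_\ell\gamma$.
With $v_n=-\gamma\nabla f_n(x)$, the answers are $Y_l=\frac1N\sum_n\C(u+\theta_lv_n)$.
The probe returns
\[
X=-\frac1\gamma\hat M^{-1}\sum_l\lambda_lY_l.
\]
By Lemma~\ref{lem:calibrate},
\begin{equation}\label{eq:bias}
\|\E X-\nabla f(x)\|\le\frac G{32}+\frac8{\alpha\gamma}\sup_{W\in\mathcal W}\frac1N\sum_n\operatorname{err}(v_n).
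\end{equation}
By Lemma~\ref{lem:linear} and Assumption~\ref{as:diss}, either of the following choices makes the last term at most $G/32$.
\begin{itemize}
\item[(a)] Take $\ell=1$ and $\gamma=\alpha^2/(2560\,dB^2G)$.
The term is at most $80\,d\gamma B^2G^2/\alpha^2=G/32$.
\item[(b)] Take $\gamma=\sqrt{\alpha/(8dN)}/(BG)$.
Since $\|\nabla f_n(x)\|^2\le NB^2G^2$, every $v_n$ has $s\le1/2$.
The term is at most $8\ell^22^{-\ell}/(\alpha\gamma)$, so some $\ell=O(\ln(2dNB/\alpha))$ suffices.
\end{itemize}
In both cases $\gamma BG\le1$.
We can write $Y_l=u-\theta_l\gamma\nabla f(x)+\bar e_l$, where Jensen's inequality gives $\E\|\bar e_l\|^2\le1+\gamma^2B^2G^2\le2$.
Since $\sum_l\lambda_l=0$, the vector $u$ cancels in $X$, and
\[
\E\|X-\E X\|^2\le\frac{512\,\ell^4}{(\alpha\gamma)^2}.
\]
By Chebyshev's inequality, the mean of a batch of $O(\ell^4/(\alpha\gamma G)^2)$ independent probes is within $G/48$ of $\E X$ with probability at least $3/4$.
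With the better of (a) and (b), a batch takes $O(R)$ rounds.

Run $O(\ln(1/p))$ batches.
With probability at least $1-p$, more than half of their means are within $G/48$ of $\E X$.
In that case some batch mean is within $G/24$ of more than half of the means.
Any such mean $\hat g$ is within $G/16$ of $\E X$.
Adding the bias~\eqref{eq:bias} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that the calibration and all estimates succeed.
We check that $G\ge\|\nabla f(x)\|$ throughout Algorithm~\ref{alg:dither}.
Initially this follows from Assumption~\ref{as:smooth}.
If $\|\hat g\|\le3G/8$, then $\|\nabla f(x)\|\le G/2$, so halving $G$ is valid.
Otherwise the step changes the gradient by at most $\|\hat g\|\le9G/8$, so the new bound $4G$ is valid.

When a step is taken, $\|\nabla f(x)\|\ge G/4$, and smoothness gives
\[
f(x)-f(x-\hat g/L)\ge\frac{\|\nabla f(x)\|^2-\|\hat g-\nabla f(x)\|^2}{2L}\ge\frac{3G^2}{128L}\ge\frac{3\varepsilon^2}{128L}.
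\]
So there are at most $43LF_0/\varepsilon^2$ steps.
If the loop is entered, $G$ stays above $\varepsilon/2$.
The number of halvings is then at most twice the number of steps, plus $\log_2(2\sqrt{2LF_0}/\varepsilon)$.
Hence the loop ends after $O(H)$ estimates, at a point with $\|\nabla f(x)\|\le G\le\varepsilon$.

Stop the algorithm after this number of estimates in any case, and take $p$ to be a small enough multiple of $1/H$ in Lemma~\ref{lem:estimate}.
The calibration fails with probability at most $0.05$.
Given its success, a first failed estimate occurs with probability at most $0.05$.
The total number of rounds is $O(RH\ln H)$.
\end{proof}

\end{document}
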